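\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Xbar}{\overline{X}}
\newcommand{\Xhat}{\widehat{X}}
\newcommand{\apx}{\textnormal{apx}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mb}[1]{\mathbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}

\title{A short proof of the closed-form empirical \\ Bernstein confidence sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chugg and Ramdas gave a closed-form, variance-adaptive confidence sequence for the average conditional mean of bounded observations. We give a short proof whose only cited ingredient is Ville's inequality. It needs no error functions and no implicitly defined boundary: one estimate of the mixture integral, at one point, yields both the starting time and the width. The resulting intervals are slightly narrower. We also show that the original starting time can be too early when the prior is very diffuse, and we correct it. For every significance level $\alpha\leq 1/4$, our argument proves the original statement for exactly those parameters for which it is true. The same estimate handles matrices.
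\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ take values in $[0,1]$, with arbitrary dependence, and put $\mu_t=t^{-1}\sum_{i\leq t}\E[X_i\mid X_1,\dots,X_{i-1}]$. Sets $(C_t)_{t\geq t_0}$ computed from the data form a $(1-\alpha)$-\emph{confidence sequence} (CS) for $\mu_t$ if
\[
P(\mu_t\in C_t\text{ for every }t\geq t_0)\geq 1-\alpha .
\]
An \emph{empirical Bernstein} CS is one whose width adapts to the observed variability of the data. Appendix~\ref{app:related} gives some background.

This paper concerns the empirical Bernstein CS of \citet{chugg2025closed}. Fix $\alpha\in(0,1)$, a prior scale $\kappa>0$, and predictable guesses $\Xhat_t\in[0,1)$. With $\psi_E(x)=-\log(1-x)-x$ and $Z=\Phi(1/\kappa)-\Phi(-1/\kappa)$, define
\begin{equation}
\label{eq:defs}
\begin{gathered}
U_t=\frac{1}{2\kappa^2}+\sum_{i\leq t}\psi_E(|X_i-\Xhat_i|),\\
G_\alpha=\frac{\kappa Z\sqrt{2\pi}}{\alpha},\qquad
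h(u)=\sqrt{\frac{\pi}{u}}\left(e^{u/4}-\frac12\right).
\end{gathered}
\end{equation}
Let $t_0$ be the first $t\geq1$ with $h(U_t)\geq G_\alpha$. Their main result \citep[Theorem 3.3]{chugg2025closed} asserts that the intervals $(\Xbar_t\pm W_t^\apx)_{t\geq t_0}$ around the sample mean form a $(1-\alpha)$-CS for $\mu_t$, where
\begin{equation}
\label{eq:apx}
W_t^\apx=\frac2t\sqrt{U_t\log\left(\frac{\kappa Z\sqrt{2U_t}/\alpha}{1-e^{-U_t/4}}\right)} .
\end{equation}

\paragraph{Main results.}
Theorem~\ref{thm:main} gives a short proof of this guarantee, with the smaller halfwidth
\begin{equation}
\label{eq:width}
W_t=\frac2t\sqrt{U_t\log\left(\frac{\kappa Z\sqrt{2U_t}/\alpha}{1-\frac12e^{-U_t/4}}\right)}
=\frac2t\sqrt{U_t\log\left(\frac{G_\alpha e^{U_t/4}}{h(U_t)}\right)} .
\end{equation}
The numerical gain is tiny. The reason to prefer \eqref{eq:width} is its second form, in which the width is governed by the same function $h$ as the starting time. The two can then be obtained together.

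One qualification is unavoidable. The function $h$ blows up at zero, so for very large $\kappa$ the condition $h(U_t)\geq G_\alpha$ can hold because $U_t$ is \emph{small}. The original statement can then be false. We therefore start at a time $t_*$ that ignores the decreasing branch of $h$, and prove coverage for all $\kappa$ and $\alpha$. We have $t_*=t_0$ whenever $\kappa\leq1/\alpha$, which includes the recommended $\kappa=1/4$ at every level. For $\alpha\leq1/4$, we have $t_*=t_0$ for every $\kappa$ for which the original statement is true (Proposition~\ref{prop:start}).

The idea of the proof is as follows. Put $Y_t=t(\Xbar_t-\mu_t)$ and
\begin{equation}
\label{eq:I}
I(y;u)=\int_{-1}^1e^{y\xi-u\xi^2}\dd\xi .
\end{equation}
As in \citep{chugg2025closed}, the process $I(Y_t;U_t)$ is a supermartingale, and the task is to turn a bound on it into a bound on $|Y_t|$. Now $I(y;u)$ increases with $|y|$, while $e^{-y^2/(4u)}I(y;u)$ decreases with $|y|$. So the single value $I(u;u)$ bounds $I(y;u)$ from below for every $y$, and comparing two integrands shows that this value is at least $h(u)$ once $u\geq\log2$.

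\paragraph{Contributions.}
The supermartingale and the choice of prior are due to \citet{chugg2025closed}. What we add is the following.
\begin{enumerate}
\item A single inequality, Lemma~\ref{lem:key}, replaces their passage from the mixture to the closed form. The implicit CS, its boundary equation, the error-function formula and both error-function estimates are no longer needed.
\item We close a gap in the original derivation of the starting time, and correct the statement for diffuse priors.
\item We deduce the matrix bound from the same inequality, in operator norm.
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:existing} reviews the existing proof. The new proof is contained in Sections~\ref{sec:nsm} and~\ref{sec:closed}. Section~\ref{sec:start} compares the two starting times, and Section~\ref{sec:matrix} treats matrices.

\subsection{The existing proof}
\label{sec:existing}

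The only earlier proof we know of is the original one. It cites an inequality of \citet{fan2015exponential}, extends it to negative arguments, and builds the mixture supermartingale. This gives an implicit CS \citep[Proposition 3.1]{chugg2025closed}. The integral $I$ is then written in terms of two error functions. A separate lemma \citep[Lemma B.1]{chugg2025closed} argues that the equation $I(y;U_t)=G_\alpha$ has a root and, by a first error-function estimate, that the root lies below $U_t$. A second such estimate, made at the root, produces \eqref{eq:apx}.

Two points in that argument need repair. First, the last line of the main display in the proof of Lemma B.1 contains the term $+\frac12e^{-2U_t}$, whose sign should be negative. With the correct sign, the estimate falls just short of $h(U_t)$. Second, the argument treats the times at which $h(U_t)\geq G_\alpha$, while the theorem concerns all $t\geq t_0$. These can differ, because $h$ is not monotone. Our proof deals with both points and relies on no result from \citep{chugg2025closed}.

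\subsection{Notation and conventions}

We write $\calF_t=\sigma(X_1,\dots,X_t)$ and $\E_t=\E[\,\cdot\mid\calF_t]$. A sequence is predictable if its $t$-th term is $\calF_{t-1}$-measurable. The standard normal distribution function is $\Phi$. Empty sums vanish, so $Y_0=0$ and $U_0=1/(2\kappa^2)$.

If $X_t-\Xhat_t=1$, then $U_s=\infty$ for all $s\geq t$. In that case we take $h(U_s)$ and both halfwidths to be infinite, so that coverage is automatic. We use $e^{-\infty}=0$ and $0\cdot\infty=0$.

\emph{Ville's inequality} \citep{ville1939} says that a nonnegative supermartingale $(M_t)_{t\geq0}$ satisfies $P(\exists t:M_t\geq c)\leq\E[M_0]/c$ for every $c>0$.

\section{The empirical Bernstein mixture supermartingale}
\label{sec:nsm}

The following lemma is the probabilistic part of the argument. It condenses Lemmas 2.1 and 2.2 and Proposition 3.1 of \citep{chugg2025closed}. A termwise comparison of power series takes the place of Fan's inequality and its extension, and the centering step is that of \citet{howard2021time}.

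\begin{lemma}
\label{lem:ville}
With probability at least $1-\alpha$, we have $I(Y_t;U_t)<G_\alpha$ for all $t$.
\end{lemma}

\begin{proof}
For $|\xi|\leq1$ and $|\lambda|<1$,
\begin{equation}
\label{eq:series}
\xi\lambda-\log(1+\xi\lambda)=\sum_{k\geq2}\frac{(-\xi\lambda)^k}{k}
\leq\xi^2\sum_{k\geq2}\frac{|\lambda|^k}{k}=\xi^2\psi_E(|\lambda|).
\end{equation}
Thus $D_t=X_t-\Xhat_t$ satisfies $e^{\xi D_t-\xi^2\psi_E(|D_t|)}\leq1+\xi D_t$, trivially so if $D_t=1$. Since $Y_t-Y_{t-1}=D_t-\E_{t-1}D_t$,
\[
\E_{t-1}\,e^{\xi(Y_t-Y_{t-1})-\xi^2\psi_E(|D_t|)}
\leq(1+\xi\E_{t-1}D_t)\,e^{-\xi\E_{t-1}D_t}\leq1 .
\]
So $e^{\xi Y_t-\xi^2U_t}$ is a nonnegative supermartingale, and by Tonelli's theorem so is its integral $I(Y_t;U_t)$. The latter starts at $I(0;U_0)=\kappa Z\sqrt{2\pi}=\alpha G_\alpha$. Apply Ville's inequality.
\end{proof}

\section{The closed-form CS via a one-point estimate}

\subsection{Closed-form bound}
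\label{sec:closed}

The rest of the proof is deterministic, and rests on one inequality.

\begin{lemma}
\label{lem:key}
For all $u\geq\log2$ and all real $y$,
\[
I(y;u)\geq h(u)\min\left\{1,\,e^{(y^2-u^2)/(4u)}\right\}.
\]
\end{lemma}

\begin{proof}
With $c=|y|/(2u)$,
\[
I(y;u)=2\int_0^1\cosh(y\xi)\,e^{-u\xi^2}\dd\xi
=e^{y^2/(4u)}\int_{c-1}^{c+1}e^{-us^2}\dd s .
\]
The first integral increases with $|y|$. The second decreases with $|y|$, because $e^{-u(c+1)^2}\leq e^{-u(c-1)^2}$. Using the first fact when $|y|\geq u$ and the second when $|y|\leq u$ reduces the claim to $I(u;u)\geq h(u)$.

The integral of $e^{u\xi(1-\xi)}$ over the whole line is $\sqrt{\pi/u}\,e^{u/4}$. Substituting $\xi=1+s$ on $\{\xi>1\}$ and $\xi=-s$ on $\{\xi<-1\}$ gives
\[
\sqrt{\frac\pi u}\,e^{u/4}-I(u;u)
=\int_0^\infty\underbrace{(1+\mathbf 1\{s>1\})\,e^{-us}}_{\leq1\text{ since }u\geq\log2}\,e^{-us^2}\dd s
\leq\frac12\sqrt{\frac\pi u}.\qedhere
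\]
\end{proof}

To define the starting time, note that $h'(u)$ has the sign of $1-(2-u)e^{u/4}$. This expression is increasing on $(0,\infty)$, negative at $u=1$ and positive at $u=1.28$. Hence $h$ decreases on $(0,u_*]$ and increases on $[u_*,\infty)$ for some $u_*\in(1,1.28)$.

\begin{theorem}
\label{thm:main}
Let $(X_t)$ take values in $[0,1]$, let $(\Xhat_t)$ be predictable with values in $[0,1)$, and fix $\kappa>0$ and $\alpha\in(0,1)$. Let $t_*$ be the first $t\geq1$ with $h(U_t)\geq G_\alpha$ and $U_t\geq u_*$. Then, with probability at least $1-\alpha$,
\begin{equation}
\label{eq:main}
|\Xbar_t-\mu_t|<W_t\leq W_t^\apx\quad\text{for all }t\geq t_* .
\end{equation}
If $\mu_t\equiv\mu$, the running intersections of these intervals also form a $(1-\alpha)$-CS for $\mu$. Finally, $t_*=t_0$ on every sample path unless $\kappa$ and $\alpha$ satisfy
\begin{equation}
\label{eq:degenerate}
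U_0<u_*\quad\text{and}\quad h(U_0)\geq G_\alpha .
\end{equation}
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:ville}, and take $t\geq t_*$ with $U_t<\infty$. Since $(U_t)$ is nondecreasing, $U_t\geq u_*>\log2$ and $h(U_t)\geq G_\alpha$. By Lemma~\ref{lem:key},
\[
h(U_t)\min\left\{1,\,e^{(Y_t^2-U_t^2)/(4U_t)}\right\}\leq I(Y_t;U_t)<G_\alpha\leq h(U_t).
\]
The minimum is therefore less than $1$, so it equals its second entry. Taking logarithms gives
\[
Y_t^2<4U_t\log\left(\frac{G_\alpha e^{U_t/4}}{h(U_t)}\right)=t^2W_t^2,
\]
and \eqref{eq:main} follows. A constant mean that lies in every interval also lies in their intersections. Lastly, if $t_0<t_*$ then $U_0\leq U_{t_0}<u_*$, so $h(U_0)\geq h(U_{t_0})\geq G_\alpha$, which is \eqref{eq:degenerate}.
\end{proof}

Since $I(0;U_t)\leq I(0;U_0)<G_\alpha$, the same computation with $0$ in place of $Y_t$ shows that the logarithm in \eqref{eq:width} is positive on every path once $t\geq t_*$. So the intervals are always well defined.

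\subsection{The starting time}
\label{sec:start}

The proof is now complete. It remains to explain why the exception \eqref{eq:degenerate} cannot be dropped.

Take $\alpha=0.05$ and $\kappa=100$. Let the $X_t$ be iid and uniform on $\{1/2,1\}$, and use the guess $\Xhat_1=1/2$ recommended in \citep{chugg2025closed}. With probability $1/2$ we observe $X_1=1/2$. Then $U_1=5\cdot10^{-5}$, so $h(U_1)>125$, while $G_\alpha\leq2/\alpha=40$. Hence $t_0=1$. But $W_1^\apx<0.05$ and $|\Xbar_1-\mu_1|=1/4$. Started at $t_0$, this nominal $95\%$ CS fails at least half of the time.

The next result describes the general situation. It is proved in Appendix~\ref{app:start}.

\begin{proposition}
\label{prop:start}
Let $\kappa>0$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] The time $t_*$ is the first $t\geq1$ such that $h(u)\geq G_\alpha$ for all $u\geq U_t$.
\item[(ii)] If \eqref{eq:degenerate} holds, then $\kappa>1/\alpha$.
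\item[(iii)] If \eqref{eq:degenerate} holds and $\alpha\leq1/4$, then there are iid observations and predictable guesses for which $(\Xbar_t\pm W_t^\apx)_{t\geq t_0}$ is not a $(1-\alpha)$-CS.
\end{enumerate}
\end{proposition}

By (i), $t_*$ is the first time from which the original starting condition is guaranteed to persist. Persistence is what the original proof tacitly assumes of $t_0$, and under that reading Theorem~\ref{thm:main} recovers the original theorem for all parameters. Under the literal reading, (iii) shows that for $\alpha\leq1/4$ it recovers every true case. When $\alpha>1/4$ and \eqref{eq:degenerate} holds, we prove coverage from $t_*$ and do not decide whether it also holds from $t_0$.

\section{Extension to matrices}
\label{sec:matrix}

Lemma~\ref{lem:key} is deterministic, so it applies to any process for which Lemma~\ref{lem:ville} has an analogue. Let $(\mb X_t)$ be symmetric $d\times d$ random matrices with eigenvalues in $[0,1]$, and let $(\widehat{\mb X}_t)$ be predictable symmetric matrices with eigenvalues in $[0,1)$. Scalar functions act on matrices through their eigenvalues, and $\|\cdot\|$ is the operator norm. Write $\overline{\mb X}_t$ for the sample mean, and set
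\[
\mb M_t=\frac1t\sum_{i\leq t}\E_{i-1}\mb X_i,\qquad
\mb V_t=\sum_{i\leq t}\psi_E(|\mb X_i-\widehat{\mb X}_i|),\qquad
U_t=\frac1{2\kappa^2}+\|\mb V_t\|.
\]
As before, $U_t=\infty$ once some $\mb X_i-\widehat{\mb X}_i$ has eigenvalue $1$.

\begin{theorem}
\label{thm:matrix}
Define $W_t$ and $t_*$ as in \eqref{eq:width} and Theorem~\ref{thm:main}, using this $U_t$ and with $\alpha/d$ in place of $\alpha$. Then, with probability at least $1-\alpha$,
\[
\|\overline{\mb X}_t-\mb M_t\|<W_t\quad\text{for all }t\geq t_* .
\]
\end{theorem}

The proof is in Appendix~\ref{app:matrix}. From time $t_*$ on, this implies the bound on the largest eigenvalue in \citep[Theorem 5.2]{chugg2025closed}. The starting condition printed there contains an undefined constant $b$ and omits the dimension. We use $h(U_t)\geq G_{\alpha/d}$, which is the condition that their proof calls for.

\section{Summary}

The closed-form CS of \citet{chugg2025closed} follows from a comparison of power series, Ville's inequality, and the estimate $I(u;u)\geq h(u)$. Two opposite monotonicities extend that estimate to all values of the centered sum, so the exact mixture boundary never has to be located. The same argument narrows the intervals slightly, gives a starting time that is valid for every prior scale, and carries over to matrices.

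{\small
\begin{thebibliography}{15}

\bibitem[Anderson(1955)]{anderson1955}
T.~W. Anderson.
The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.
\emph{Proceedings of the American Mathematical Society}, 6:170--176, 1955.

\bibitem[Audibert et~al.(2009)]{audibert2009}
J.-Y. Audibert, R.~Munos, and C.~Szepesv\'ari.
Exploration--exploitation tradeoff using variance estimates in multi-armed bandits.
\emph{Theoretical Computer Science}, 410(19):1876--1902, 2009.

\bibitem[Chugg and Ramdas(2025)]{chugg2025closed}
B.~Chugg and A.~Ramdas.
Closed-form empirical Bernstein confidence sequences for scalars and matrices.
arXiv:2512.21300, version of December 2025.

\bibitem[Darling and Robbins(1967)]{darling1967}
D.~A. Darling and H.~Robbins.
Confidence sequences for mean, variance, and median.
\emph{Proceedings of the National Academy of Sciences}, 58(1):66--68, 1967.

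\bibitem[Fan et~al.(2015)]{fan2015exponential}
X.~Fan, I.~Grama, and Q.~Liu.
Exponential inequalities for martingales with applications.
\emph{Electronic Journal of Probability}, 20(1):1--22, 2015.

\bibitem[Howard et~al.(2021)]{howard2021time}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon.
Time-uniform, nonparametric, nonasymptotic confidence sequences.
\emph{The Annals of Statistics}, 49(2):1055--1080, 2021.

\bibitem[Koolen and van Erven(2015)]{koolen2015}
W.~M. Koolen and T.~van Erven.
Second-order quantile methods for experts and combinatorial games.
In \emph{Conference on Learning Theory}, pages 1155--1175, 2015.

\bibitem[Lieb(1973)]{lieb1973}
E.~H. Lieb.
Convex trace functions and the Wigner--Yanase--Dyson conjecture.
\emph{Advances in Mathematics}, 11:267--288, 1973.

\bibitem[Maurer and Pontil(2009)]{maurer2009}
A.~Maurer and M.~Pontil.
Empirical Bernstein bounds and sample variance penalization.
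In \emph{Conference on Learning Theory}, 2009.

\bibitem[Orabona(2026)]{orabona2026}
F.~Orabona.
A note on how to remove the $\ln\ln T$ term from the Squint bound.
arXiv:2604.26926, 2026.

\bibitem[Robbins(1970)]{robbins1970}
H.~Robbins.
Statistical methods related to the law of the iterated logarithm.
\emph{The Annals of Mathematical Statistics}, 41(5):1397--1409, 1970.

\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\bibitem[Ville(1939)]{ville1939}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, Paris, 1939.

\bibitem[Wang and Ramdas(2025)]{wang2025}
H.~Wang and A.~Ramdas.
Sharp matrix empirical Bernstein inequalities.
In \emph{Advances in Neural Information Processing Systems}, 2025.

\bibitem[Waudby-Smith and Ramdas(2024)]{waudby2024}
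I.~Waudby-Smith and A.~Ramdas.
Estimating means of bounded random variables by betting.
\emph{Journal of the Royal Statistical Society, Series B}, 86(1):1--27, 2024.

\end{thebibliography}
}

\appendix

\section{Related Work}
\label{app:related}

Early work on confidence sequences and the method of mixtures includes \citet{darling1967} and \citet{robbins1970}. Fixed-time empirical Bernstein bounds were given by \citet{audibert2009} and \citet{maurer2009}. The time-uniform bounds of \citet{howard2021time} and \citet{waudby2024} rest on the inequality of \citet{fan2015exponential}. Exchanging the two variables in that inequality, so that the exponent becomes quadratic in $\xi$, is the idea of \citet{chugg2025closed}. We claim no novelty for its elementary verification in \eqref{eq:series}.

Integrals like \eqref{eq:I} also arise in online learning. \citet{koolen2015} use them to analyze the Squint algorithm with a conjugate prior, and \citet{orabona2026} bounds a two-sided truncated Gaussian version through error functions. Within Lemma~\ref{lem:key}, the monotonicity of $I$ in $|y|$ and the test point $y=u$ come from \citep{chugg2025closed}, where they serve to locate the root. The opposite monotonicity is the one-dimensional case of the inequality of \citet{anderson1955}.

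The use of Lieb's theorem for matrix concentration is due to \citet{tropp2012}. Matrix empirical Bernstein supermartingales of the kind used below appear in \citet{wang2025} and in \citep{chugg2025closed}.

\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:start}}
\label{app:start}

For $x\geq0$, put $z(x)=\Phi(x)-\Phi(-x)$ and $r(x)=e^{x^2/8}-1/2$. At $u=x^2/2>0$ we have
\[
I(0;u)=\sqrt{\pi/u}\;z(x),\qquad h(u)=\sqrt{\pi/u}\;r(x).
\]
The function $z$ is concave, $r$ is convex and increasing, and
\begin{equation}
\label{eq:values}
z(1)>0.68>0.64>r(1),\qquad z(1.6)>0.89>0.88>r(1.6).
\end{equation}
Hence $z>r$ on $[1,1.6]$. Recall also that $u_*<1.28=1.6^2/2$ and $\alpha G_\alpha=I(0;U_0)$.

\emph{(i)} If $t\geq t_*$, then $h\geq G_\alpha$ on $[U_t,\infty)$. Conversely, suppose that $h\geq G_\alpha$ on $[U_t,\infty)$. If $U_t<u_*$, then
\[
h(1.28)\geq G_\alpha>I(0;U_0)>I(0;1.28),
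\]
which contradicts $z(1.6)>r(1.6)$. So $U_t\geq u_*$, and therefore $t\geq t_*$.

\emph{(ii)} Let $x=1/\kappa$, so that $U_0=x^2/2$ and $Z=z(x)$. Condition \eqref{eq:degenerate} gives $x<1.6$ and $z(x)\leq\alpha r(x)$. Since $z>r$ on $[1,1.6]$, this forces $x<1$. By concavity and \eqref{eq:values},
\[
0.68\,x\leq z(x)\leq\alpha r(1)\leq0.64\,\alpha .
\]
Thus $x<\alpha$, that is, $\kappa>1/\alpha$.

\emph{(iii)} By the previous step, $x<1/4$. Hence $U_0<1/32$ and $Z/\alpha\leq r(1/4)<0.51$. Also $1-e^{-U_0/4}\geq0.99\,U_0/4$. Let the $X_t$ be iid Bernoulli with mean $0.74$, and take $\Xhat_1=0$. With probability $0.26>\alpha$ we have $X_1=0$. On that event $U_1=U_0$, so $t_0=1$. Since $\kappa\sqrt{2U_0}=1$ and $u\log(2.1/u)$ increases on $(0,1/32]$,
\[
(W_1^\apx)^2=4U_0\log\left(\frac{Z/\alpha}{1-e^{-U_0/4}}\right)
\leq4U_0\log\frac{2.1}{U_0}\leq\frac{\log67.2}{8}<0.73^2 .
\]
On the same event $|\Xbar_1-\mu_1|=0.74$, so the first interval misses the mean. \qed

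\subsection{Proof of Theorem~\ref{thm:matrix}}
\label{app:matrix}

We use two standard facts. The trace exponential is monotone: $\mb A\preceq\mb B$ implies $\tr e^{\mb A}\leq\tr e^{\mb B}$. And by \citet[Theorem 6]{lieb1973}, for each symmetric $\mb H$ the map $\mb A\mapsto\tr\exp(\mb H+\log\mb A)$ is concave on positive definite matrices.

Let $\mb D_t=\mb X_t-\widehat{\mb X}_t$, and for $|\xi|<1$ put
\[
\mb H_t(\xi)=\sum_{i\leq t}\big[\log(\mb I+\xi\mb D_i)-\xi\E_{i-1}\mb D_i\big].
\]
Jensen's inequality, followed by $\log(\mb I+\mb A)\preceq\mb A$, gives
\[
\E_{t-1}\tr e^{\mb H_t(\xi)}
\leq\tr\exp\big\{\mb H_{t-1}(\xi)-\xi\E_{t-1}\mb D_t+\log(\mb I+\xi\E_{t-1}\mb D_t)\big\}
\leq\tr e^{\mb H_{t-1}(\xi)} .
\]
So $N_t=\int_{-1}^1e^{-U_0\xi^2}\tr e^{\mb H_t(\xi)}\dd\xi$ is a nonnegative supermartingale, with $N_0=d\,I(0;U_0)=\alpha G_{\alpha/d}$. By Ville's inequality, with probability at least $1-\alpha$ we have $N_t<G_{\alpha/d}$ for all $t$.

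Work on this event, and take $t$ with $U_t<\infty$. Let $\mb Y_t=t(\overline{\mb X}_t-\mb M_t)$. Applying \eqref{eq:series} to the eigenvalues of each $\mb D_i$ and summing shows that $\mb H_t(\xi)\succeq\xi\mb Y_t-\xi^2\mb V_t$. Choose a unit eigenvector $v$ of $\mb Y_t$ whose eigenvalue $y$ satisfies $|y|=\|\mb Y_t\|$. Then
\[
\tr e^{\mb H_t(\xi)}\geq e^{v^\top\mb H_t(\xi)v}\geq e^{\xi y-\xi^2\|\mb V_t\|},
\]
and integrating gives $I(y;U_t)\leq N_t<G_{\alpha/d}$. The sequence $(U_t)$ is nondecreasing, because the increments of $\mb V_t$ are positive semidefinite. The proof of Theorem~\ref{thm:main} now applies with $y$ in place of $Y_t$ and $\alpha/d$ in place of $\alpha$, and yields $\|\mb Y_t\|<tW_t$ for $t\geq t_*$. \qed

\end{document}
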